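\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}

\title{Chords Are Tangent Vectors: A Short Proof of the Neural Jacobian Conjecture in Width \(n+1\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Jiang showed that a one-hidden-layer sigmoid network \(F:\mathbb R^n\to\mathbb R^n\) with \(N=n+1\) hidden units is injective if its Jacobian determinant is positive everywhere. This note derives their theorem from one application of the one-variable mean value theorem. At this width every chord of the image of the hidden layer is also a tangent vector of that image, so the output layer cannot annihilate it. The proof needs no auxiliary lemma, no case distinction, and no determinant computation. As an independent supplement, an explicit example shows that the width is optimal: the same statement fails whenever \(n\ge2\) and \(N\ge n+2\).
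\end{abstract}

\section{The Mean Value Theorem as a Route to Global Injectivity in Low Width}

The Neural Jacobian Conjecture (NJC) predicts that a one-hidden-layer sigmoid network \(\mathbb R^n\to\mathbb R^n\) with everywhere positive Jacobian determinant takes no value twice. It was generated by the research agent Moonshine, by analogy with Keller's problem on polynomial maps \cite{Keller}, and reported by Chen and Jiang \cite{CJ}. Their main result \cite[Theorem 3.2]{CJ} confirms it for networks with \(n+1\) hidden units. We give a simpler proof of that result, in three steps:

\begin{itemize}[leftmargin=2em]
\item \textbf{Choice of a path.} Two inputs are joined by a path along which \(n\) of the hidden units change at constant rates.
\item \textbf{The mean value theorem.} At some instant the remaining unit also changes at its average rate. The velocity of the whole hidden layer then equals its total increment.
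\item \textbf{The output layer.} A linear map preserves this equality. The velocity of the output is nonzero, and hence so is its increment.
\end{itemize}

\paragraph{Earlier proofs and what is taken from them.}
The only earlier proofs known to us are the three in \cite{CJ}. Each fixes a vector spanning the kernel of the output matrix and expresses the derivative of a scalar function through the Jacobian determinant. The two algebraic proofs \cite[\S\S3.2.1--3.2.2]{CJ} split into cases according to whether the last coordinate of that vector vanishes. They use the matrix determinant lemma in one case, and a normal form or an adjugate formula in the other. The geometric-topological proof \cite[\S3.2.3]{CJ} combines a transversality lemma, a determinant comparison lemma, and the alternation of signs at consecutive simple zeros.

Our first step comes from \cite{CJ}: both algebraic proofs use \(n\) hidden units as coordinates on a convex cube, and our path is, up to normalization, the path \(x_t\) of the second one. What is new is to match velocity with increment \emph{before} the output matrix is applied. This removes the kernel vector, the cases, and all the determinant identities. Mean value arguments for injectivity are themselves classical; see Feliu, M\"uller and Regensburger \cite[\S\S1 and 4]{FMR}. The standard criterion recalled there asks for injectivity of every matrix in the convex hull of the Jacobian matrices, which is not assumed here.

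\section{The Setting of the Neural Jacobian Conjecture}

\subsection{Networks and notation}

Throughout, \(\sigma(t)=1/(1+e^{-t})\), and on vectors \(\sigma\) is applied entry by entry. Since \(\sigma'=\sigma(1-\sigma)>0\), it is a diffeomorphism of \(\mathbb R\) onto \((0,1)\). We keep the notation of \cite{CJ}.

\begin{definition}[The classes \(\mathcal N_{n,N}\) and \(\mathcal N_{n,N}^+\)]
For \(n,N\ge1\), the class \(\mathcal N_{n,N}\) of networks of width \(N\) consists of the maps \(F:\mathbb R^n\to\mathbb R^n\) given by
\[
F(x)=Ah(x)+b,\qquad h(x)=\sigma(Bx+c),
\]
with \(A\in\mathbb R^{n\times N}\), \(B\in\mathbb R^{N\times n}\), \(b\in\mathbb R^n\) and \(c\in\mathbb R^N\). The components of \(h\) are the hidden units. We write \(F\in\mathcal N_{n,N}^+\) if in addition \(\det DF(x)>0\) at every \(x\in\mathbb R^n\).
\end{definition}

By the chain rule,
\begin{equation}\label{eq:DF}
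DF(x)=A\diag\bigl(\sigma'(Bx+c)\bigr)B.
\end{equation}

\subsection{The statement of the conjecture}

\begin{conjecture}[{NJC, \cite[Conjecture 2.3]{CJ}}]
All maps in \(\mathcal N_{n,N}^+\) are injective.
\end{conjecture}

\section{The NJC in Low Width and the Limit of Its Validity}

\subsection{The case \texorpdfstring{\(N\le n\)}{N <= n}}

These widths need no separate argument. Adding hidden units with zero output weights does not change \(F\), so \(\mathcal N_{n,N}^+\subset\mathcal N_{n,N+1}^+\), and the theorem below covers them as well.

\subsection{The case \texorpdfstring{\(N=n+1\)}{N=n+1}}

\begin{theorem}[{\cite[Theorem 3.2]{CJ}}]\label{thm:main}
For every \(n\ge1\), every \(F\in\mathcal N_{n,n+1}^+\) is injective.
\end{theorem}

\begin{proof}
Since \(DF(0)\) is invertible, \eqref{eq:DF} shows that \(B\) has \(n\) linearly independent rows. Number the hidden units so that these rows come first, and write \(h=(\Phi,g)\), where \(g\) is the last unit. Then \(\Phi\) is an invertible affine map followed by \(\sigma\), so it is a diffeomorphism of \(\mathbb R^n\) onto the convex set \((0,1)^n\).

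Let \(p\ne q\) be points of \(\mathbb R^n\), and join them by the smooth path
\[
\gamma(t)=\Phi^{-1}\bigl((1-t)\Phi(p)+t\Phi(q)\bigr),\qquad 0\le t\le1.
\]
By construction,
\[
(\Phi\circ\gamma)'(t)=\Phi(q)-\Phi(p)\ne0\qquad\text{for all }t,
\]
and in particular \(\gamma'\) never vanishes. By the mean value theorem for the real-valued function \(g\circ\gamma\),
\[
(g\circ\gamma)'(\tau)=g(q)-g(p)\qquad\text{for some }\tau\in(0,1).
\]
Together these say that \((h\circ\gamma)'(\tau)=h(q)-h(p)\). Multiplying by \(A\) gives
\[
F(q)-F(p)=(F\circ\gamma)'(\tau)=DF(\gamma(\tau))\,\gamma'(\tau).
\]
The right-hand side is an invertible matrix times a nonzero vector. Hence \(F(q)\ne F(p)\).
\end{proof}

Geometrically, the proof shows that each chord \(h(q)-h(p)\) of the hypersurface \(h(\mathbb R^n)\) is one of its tangent vectors. The width matters because only one unit is left over after \(\Phi\) is chosen. Two leftover units could attain their average rates at different instants.

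\subsection{The case \texorpdfstring{\(N\ge n+2\)}{N >= n+2}: failure in dimension at least two}

This range was left open in \cite[\S3.3]{CJ}. For \(n=1\) the NJC holds at every width, since a function with positive derivative is strictly increasing. For \(n\ge2\), the following example shows that Theorem~\ref{thm:main} cannot be extended. It plays no part in the proof above.

\begin{proposition}\label{prop:sharp}
If \(n\ge2\) and \(N\ge n+2\), then \(\mathcal N_{n,N}^+\) contains a map that is not injective.
\end{proposition}

\begin{proof}
Define \(G\in\mathcal N_{2,4}\) by
\[
G(u,v)=
\begin{pmatrix}-1&3&3&-1\\ 1&-9&9&-1\end{pmatrix}
\begin{pmatrix}\sigma(u-3v)\\ \sigma(u-v)\\ \sigma(u+v)\\ \sigma(u+3v)\end{pmatrix}.
\]

\emph{The Jacobian determinant is positive.} Let \(s_1,s_2,s_3,s_4>0\) be the values of \(\sigma'\) at the equally spaced points \(u-3v\), \(u-v\), \(u+v\), \(u+3v\). The function \(\log\sigma'\) is concave, because its derivative \(1-2\sigma\) is decreasing. Hence
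\begin{equation}\label{eq:lc}
s_2\ge\sqrt{s_1s_3},\qquad s_3\ge\sqrt{s_2s_4}.
\end{equation}
For the index pairs \(12,13,14,23,24,34\), the \(2\times2\) minors of the output matrix are \(6,-12,2,54,-12,6\), and those of the input matrix are \(2,4,6,2,4,2\). The Cauchy--Binet formula applied to \eqref{eq:DF} therefore gives
\begin{align*}
\tfrac1{12}\det DG
&=s_1s_2-4s_1s_3+s_1s_4+9s_2s_3-4s_2s_4+s_3s_4\\
&=\bigl[s_2(s_1+4s_3)-4s_1s_3\bigr]+\bigl[s_3(s_4+4s_2)-4s_2s_4\bigr]+s_1s_4+s_2s_3.
\end{align*}
Both brackets are nonnegative, by \eqref{eq:lc} and the inequality \(\alpha+4\beta\ge4\sqrt{\alpha\beta}\) for \(\alpha,\beta>0\). Thus \(\det DG>0\) on \(\mathbb R^2\).

\emph{The map is not injective.} The first component \(G_1\) is even in \(v\), and the second component \(G_2\) is odd in \(v\). So it suffices to find a zero of \(G_2\) with \(v\ne0\). The identity
\[
\sigma(u+w)-\sigma(u-w)=\frac{\sinh w}{\cosh u+\cosh w}
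\]
yields
\[
G_2(u,v)=\frac{9\sinh v}{\cosh u+\cosh v}-\frac{\sinh3v}{\cosh u+\cosh3v}.
\]
Choose \(u,v>0\) with \(\cosh u=34\) and \(\cosh v=2\). Then \(\cosh3v=26\) and \(\sinh3v=15\sinh v\), so
\[
G_2(u,v)=\Bigl(\frac9{36}-\frac{15}{60}\Bigr)\sinh v=0.
\]
Consequently \(G(u,v)=G(u,-v)\).

\emph{Other dimensions and widths.} The map \(x\mapsto\bigl(G(x_1,x_2),\sigma(x_3),\ldots,\sigma(x_n)\bigr)\) is a network of width \(n+2\) and is not injective. Its Jacobian determinant is \(\det DG(x_1,x_2)\prod_{j\ge3}\sigma'(x_j)>0\). It thus belongs to \(\mathcal N_{n,n+2}^+\subset\mathcal N_{n,N}^+\).
\end{proof}

The example imitates the complex exponential, the familiar non-injective local diffeomorphism of the plane. As \(u\to-\infty\), the rescaled map \(e^{-u}G(u,v)\) tends to a curve in \(v\) that makes more than one turn about the origin.

\section{Conclusion and Outlook}

In width \(n+1\), the passage from a positive Jacobian determinant to global injectivity requires only the chain rule and the mean value theorem along one path. Together with Proposition~\ref{prop:sharp}, this determines the range of the NJC: it holds for the pair \((n,N)\) exactly when \(n=1\) or \(N\le n+1\). For wider networks, a natural next question is which additional conditions on the weights restore the conclusion.

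\appendix
\section{Supplementary Remarks}

\begin{remark}[Other activations and output dimensions]
In Theorem~\ref{thm:main}, each of the \(n+1\) units may have its own \(C^1\) activation \(\mathbb R\to\mathbb R\) with nowhere vanishing derivative. The map \(\Phi\) is then a \(C^1\) diffeomorphism onto a product of open intervals, which is still convex, and the proof is unchanged. This includes the extension in \cite[Remark A.3]{CJ}. The output may also lie in any \(\mathbb R^m\), provided the hypothesis on the determinant is replaced by \(\ker DF(x)=\{0\}\) for all \(x\).
\end{remark}

\begin{remark}[The convex-set lemma of Chen and Jiang]
The same observation reproves \cite[Lemma 3.3]{CJ}, which was not used above. Let \(\Omega\subset\mathbb R^n\) be open and convex, let \(f:\Omega\to\mathbb R\) be differentiable, and put \(T(y)=L(y,f(y))\) with \(L:\mathbb R^{n+1}\to\mathbb R^n\) linear. For \(y,z\in\Omega\), the mean value theorem provides \(\xi\) on the segment between them with
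\[
T(z)-T(y)=L\bigl(z-y,\;Df(\xi)(z-y)\bigr)=DT(\xi)(z-y).
\]
So \(T\) is injective if \(DT\) is invertible throughout \(\Omega\).
\end{remark}

\end{document}
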